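\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]

\title{Cocoercivity and the Last Iterate of SAG, SAGA and SVAG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morin and Giselsson analyzed SVAG, a family of methods containing SAG and SAGA, for finding a root of an average of $n$ operators that are $\frac1L$-cocoercive.
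They proved an $\mathcal{O}(1/k)$ bound on the expected squared residuals at the best of the first $k$ iterates.
We determine how much of this bound survives at the last iterate, in the worst case over all problems and dimensions.
We consider $n\ge2$, innovation weights in $[0,n]$, constant step-sizes $\lambda$ up to the recommended one, and $k\ge\max\{n,1/(\lambda L)\}$.
The squared residual of the individual operators has exact order $(\lambda Lk)^{-1/2}$.
The squared residual of their average is determined up to a factor $\log^2(1/(\lambda L))$.
For SAGA with $\lambda=1/(4L)$ it has exact order $\min\{n/k,\,k^{-1/2}\}$.
Once $k\ge2n^2$, this is no better than for SAG, whose step-size is smaller by a factor of order $n$.
No parameter choice in this range improves on $\min\{\sqrt n/k,\,k^{-2/3}\}$, and a smaller SAGA step attains this rate up to a factor $\log^2n$.
For fixed $n$ and $\lambda L$, both residuals decay polynomially faster when the operators are gradients.
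The gap between cocoercive operators and gradients is therefore present even without bias.
\end{abstract}

\section{Introduction}
Variance-reduced methods such as SAG \cite{sag} and SAGA \cite{saga} solve problems with $n$ terms while evaluating one term per iteration.
The other terms are replaced by stored values from earlier iterations.
The appeal is that an iteration is $n$ times cheaper than a deterministic one, while the guarantees per iteration are of the same order.

Morin and Giselsson \cite{mg} examined whether this remains true when the terms are cocoercive operators that need not be gradients.
Their answer depends on the bias of the method.
The biased SAG needs a step-size of order $1/n$ in their analysis, which cancels the saving.
The unbiased SAGA gets the same step-size and residual rate for operators as for gradients.

Those rates concern the best iterate.
For the deterministic forward method this is no restriction, since its residual never increases.
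A stochastic method has no such monotonicity, and it is usually the last iterate that is returned.
In this paper we show that the last iterate of SAGA can lose the entire factor $n$, and we prove upper bounds that match our examples.

\subsection{Problem and Algorithm}
Let $R_1,\dots,R_n:\R^N\to\R^N$ be $\frac1L$-cocoercive.
We seek a point in
\begin{equation}\label{eq:problem}
X^\star=\{x\in\R^N \mid Rx=0\},\qquad R=\tfrac1n\textstyle\sum_{i=1}^nR_i .
\end{equation}
The SVAG method of \cite{mg} has a step-size $\lambda>0$ and an innovation weight $\theta$.
It starts from $x^0,y^0_1,\dots,y^0_n\in\R^N$, draws $i^0,i^1,\dots$ independently and uniformly from $\{1,\dots,n\}$, and sets
\begin{equation}\label{eq:svag}
\begin{aligned}
x^{k+1}&=x^k-\lambda\big(\tfrac\theta n(R_{i^k}x^k-y^k_{i^k})+\bar y^k\big),\\
y^{k+1}_{i^k}&=R_{i^k}x^k,\qquad y_j^{k+1}=y_j^k\quad(j\ne i^k),
\end{aligned}
\end{equation}
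where $\bar y^k=\frac1n\sum_iy_i^k$.
SAG is the case $\theta=1$ and SAGA is the case $\theta=n$.
We take $n\ge2$ and $\theta\in[0,n]$ throughout, and write
\[
\eta=\lambda L,\qquad c=2+n-\theta .
\]
For $x^\star\in X^\star$, the \emph{component residual} and the \emph{total residual} are
\[
p_k=\tfrac1n\textstyle\sum_{i=1}^n\Exp\norm{R_ix^k-R_ix^\star}^2,\qquad r_k=\Exp\norm{Rx^k}^2\le p_k .
\]
When $\eta c<1$, the proof of \cite[Theorem 3.1]{mg} gives
\begin{equation}\label{eq:best}
\min_{l\le k}r_l\le\min_{l\le k}p_l\le\frac{L^2C_R}{\eta(1-\eta c)(k+1)},
\end{equation}
where
\[
C_R=\min_{x^\star\in X^\star}\Big\{\norm{x^0-x^\star-\lambda(n-\theta)\bar y^0}^2+\tfrac\lambda L\textstyle\sum_{i=1}^n\norm{y_i^0-R_ix^\star}^2\Big\}.
\]
On this basis, \cite{mg} recommends $\eta=1/(2c)$ and singles out SAGA with $\eta=1/4$.

\subsection{Contribution}
Let $\mathcal P_k$ and $\mathcal R_k$ be the suprema of $p_k/(L^2C_R)$ and $r_k/(L^2C_R)$ for given $n$, $\theta$ and $\eta$.
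The suprema run over all dimensions, all solvable problems \eqref{eq:problem}, and all initial states with $C_R>0$.
For $\eta\le1/(2c)$ and $k\ge\max\{n,1/\eta\}$ we prove that, up to absolute constants,
\begin{gather}
\mathcal P_k\asymp\frac1{\sqrt{\eta k}},\label{eq:mainP}\\
\frac1{\eta k}+\min\Big\{\frac{\eta n}k,\sqrt{\frac\eta k}\Big\}
\;\lesssim\;\mathcal R_k\;\lesssim\;
\frac1{\eta k}+\min\Big\{\frac{\eta n}k,\sqrt{\frac\eta k}\Big\}\log^2\frac1\eta .\label{eq:mainR}
\end{gather}
The lower bounds are in Theorem~\ref{thm:lower}, and they hold for all $\eta\le1/c$.
The upper bounds are Theorems~\ref{thm:comp} and~\ref{thm:total}.

By \eqref{eq:mainP}, removing the minimum from \eqref{eq:best} costs exactly a square root, already for $n=2$.
The estimate \eqref{eq:mainR} changes the comparison between the methods.
For $k\ge2n^2$, the total residual in units of $L^2C_R$ behaves as follows.
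\begin{center}
\begin{tabular}{llll}
\hline
Method & $\eta$ & Best iterate \cite{mg} & Last iterate, worst case\\
\hline
SAG & $1/(2n+2)$ & $\mathcal O(n/k)$ & $\Theta(n/k)$\\
SAGA & $1/4$ & $\mathcal O(1/k)$ & $\Theta(n/k)$\\
SAGA & $1/(4\sqrt n)$ & $\mathcal O(\sqrt n/k)$ & $\sqrt n/k$, up to a factor $\mathcal O(\log^2n)$\\
\hline
\end{tabular}
\end{center}
The deterministic forward method also achieves $\mathcal O(n/k)$ with $k$ evaluations of the $R_i$.
So, at its recommended step-size, SAGA has no worst-case advantage over that method at the last iterate.
No $\theta\in[0,n]$ and $\eta\le1/c$ gives an order smaller than $\sqrt n/k$ in this regime.

For gradients, and for fixed $n$ and $\eta\le1/(2c)$, our lemmas give $p_k=\mathcal O(k^{-1})$ and $r_k=\mathcal O(k^{-2})$; see Proposition~\ref{prop:grad}.
The worst-case orders for operators are $k^{-1/2}$ and $k^{-1}$.
The step-size separation of \cite{mg} requires bias, whereas this one holds for SAGA too.

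Our examples superpose slow rotations so that one linear functional of the iterate rises through a threshold shortly before iteration $k$.
Beyond the threshold, the operators acquire terms of opposite signs in one extra coordinate.
These terms cancel in $R$, so the deterministic method never sees them.
The stored values of SVAG lag behind them, and the sampling error moves the iterate in a direction in which $R$ is steep.
The example depends on $k$, and its dimension is $\mathcal O(\sqrt{\eta k})$.

The main step in the upper bounds is Lemma~\ref{lem:restart}.
It shows that the variance of the state is produced only by the \emph{mean} of the innovations $R_ix^k-y_i^k$.
That mean can be controlled by coupling the method with a copy of itself that is one step ahead.

\subsection{Related Work}
The closest work is \cite{mg}.
Our norm is a reweighted version of the one in \cite[Lemma 3.3]{mg}, and our examples are assembled from the averaged rotations used in its experiments.
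Davis \cite{davis} obtains linear rates for variance-reduced root-finding under an additional quasi-strong monotonicity assumption.
We know of no published last-iterate rate for SAG, SAGA or SVAG under cocoercivity alone.

Cai, Alacaoglu and Diakonikolas \cite{cad} combine Halpern anchoring with a different estimator.
Their last iterate reaches $\Exp\norm{Rx}\le\varepsilon$ after $\widetilde{\mathcal O}(n+\sqrt nL\norm{x^0-x^\star}/\varepsilon)$ evaluations.
Our lower bounds concern the iteration \eqref{eq:svag} and are not oracle complexity bounds.

Stochastic fixed-point iterations without a table of stored values are studied in \cite{bc,ccp,tcs}, including at the last iterate.
In SVAG the noise is determined by the table, and the dependence on $n$ in \eqref{eq:mainR} comes from tracking it.
For stochastic gradient descent with step-size $1/L$ on smooth convex functions with a common minimizer, Attia et al.\ \cite{attia} prove an $\mathcal O(k^{-1/2})$ last-iterate bound.
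Their argument uses function values, which are not available here.
Gaps between last and averaged iterates are known for the subgradient method \cite{harvey} and the extragradient method \cite{golowich}, also through examples that depend on the horizon.

Several of our tools come from earlier work.
Driving two copies of a chain by the same random maps is classical \cite{df}.
For random coordinate updates, Paeng, Park and Ryu \cite[Lemmas 4.2 and 4.5]{ppr} compare the iterates with a deterministic trajectory and bound the norm of the expected residual.
Lemma~\ref{lem:track} and inequality \eqref{eq:meanres} are counterparts of those two estimates.
In the proof of Theorem~\ref{thm:total} we restart the deterministic iteration from a random iterate, as in \cite[Theorem 2.11]{ccp}, and we shrink a suffix average, as in \cite{sz}.

\section{Preliminaries and Notation}
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$.
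No attempt is made to optimize constants.
We set $t_+=\max\{t,0\}$.
For a tuple $y=(y_1,\dots,y_n)$ of vectors, let
\[
\bar y=\tfrac1n\textstyle\sum_iy_i,\qquad\norm y_n^2=\tfrac1n\sum_i\norm{y_i}^2,
\]
and let $\bR x=(R_1x,\dots,R_nx)$.
The tuple with $v$ in position $i$ and zeros elsewhere is $e_i\otimes v$.
We identify $\C^J$ with $\R^{2J}$ and use the real inner product.

An operator $Q$ is $b$-cocoercive if $\inprod{Qx-Qx'}{x-x'}\ge b\norm{Qx-Qx'}^2$ for all $x,x'$.
A sum of two $2$-cocoercive operators is $1$-cocoercive.
If every $R_i$ is $1$-cocoercive, then
\begin{equation}\label{eq:coco}
\inprod{Rx-Rx'}{x-x'}\ge\norm{\bR x-\bR x'}_n^2\ge\norm{Rx-Rx'}^2 .
\end{equation}
In particular, $\bR x^\star$ does not depend on the choice of $x^\star\in X^\star$.
For $0<\lambda\le1$, \eqref{eq:coco} gives
\begin{equation}\label{eq:forward}
\norm{(x-\lambda Rx)-(x'-\lambda Rx')}^2\le\norm{x-x'}^2-\lambda\norm{Rx-Rx'}^2 .
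\end{equation}
Applied to consecutive iterates, this shows that $\norm{R\hat x^l}$ is nonincreasing along the forward iteration $\hat x^{l+1}=\hat x^l-\lambda R\hat x^l$.

All random vectors below take finitely many values.
We write $\Var\xi=\Exp\norm{\xi-\Exp\xi}^2$, with a subscript if another Euclidean norm is used.
It equals $\frac12\Exp\norm{\xi-\xi'}^2$ for an independent copy $\xi'$.
The map $\xi\mapsto\sqrt{\Var\xi}$ is a seminorm bounded by $(\Exp\norm\xi^2)^{1/2}$.
Finally, for $a,b,s\ge0$,
\begin{equation}\label{eq:sqrt}
|\sqrt a-\sqrt b|\le\sqrt s\quad\Longrightarrow\quad a-b\le2\sqrt{as}.
\end{equation}

\section{Convergence}\label{sec:conv}
This section uses two assumptions.
\begin{ass}\label{ass:op}
The operators $R_1,\dots,R_n$ are $\frac1L$-cocoercive and $X^\star$ is nonempty.
\end{ass}
\begin{ass}\label{ass:par}
The parameters satisfy $n\ge2$, $\theta\in[0,n]$ and $0<\eta\le1/(2c)$.
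\end{ass}

\subsection{Reformulation}\label{sec:reform}
Replacing $(R_i,y_i,\lambda)$ by $(R_i/L,y_i/L,\lambda L)$ changes neither $x^k$ nor $C_R$.
In all lemmas and proofs we therefore take $L=1$, unless stated otherwise.
Put
\[
\alpha=\theta/n,\qquad\kappa=\lambda(n-\theta),\qquad\rho=1-1/n .
\]
Under Assumption~\ref{ass:par} we have $\kappa+2\lambda\le\frac12$ and $0\le\kappa\le\lambda n$, and in particular $\lambda\le\frac14$.

The state is $z=(x,y)$ and its innovation is the tuple $d(z)=\bR x-y$.
Then \eqref{eq:svag} reads $z^{k+1}=T_{i^k}z^k$, where
\[
T_iz=Dz+U_id_i(z),\qquad Dz=(x-\lambda\bar y,\,y),\qquad U_iv=(-\lambda\alpha v,\,e_i\otimes v).
\]
The maps $D$ and $U_i$ are linear, and every $T_i$ fixes $z^\star=(x^\star,\bR x^\star)$.
With $d=d(z)$, the $x$-part of $T_iz$ can also be written as
\begin{equation}\label{eq:xstep}
x-\lambda Rx+\tfrac\kappa n\bar d-\lambda\alpha(d_i-\bar d).
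\end{equation}
Define $w(z)=x-\kappa\bar y$ and the Euclidean norm
\[
\norm z_G^2=\norm{w(z)}^2+\lambda n\kappa\norm{\bar y}^2+(5-2\alpha)\lambda^2n\norm y_n^2 .
\]
Since $\lambda\alpha+\kappa/n=\lambda$, we have
\begin{equation}\label{eq:wU}
w(T_iz)=w(z)-\lambda(d_i+\bar y),\qquad\norm{U_iv}_G^2=(7-3\alpha)\lambda^2\norm v^2\le7\lambda^2\norm v^2 .
\end{equation}
The average of $d_i+\bar y$ over $i$ is $Rx$.
From $\kappa^2\le\lambda n\kappa$ and $\kappa+(5-2\alpha)\lambda=\kappa+3\lambda+2\kappa/n\le1$ we get
\begin{equation}\label{eq:normcomp}
\tfrac12\norm x^2\le\norm z_G^2\le\norm{w(z)}^2+\lambda n\norm y_n^2 .
\end{equation}

\begin{lem}\label{lem:contract}
Let Assumptions~\ref{ass:op} and~\ref{ass:par} hold.
For all states $z=(x,y)$ and $z'=(x',y')$,
\[
\tfrac1n\textstyle\sum_i\norm{T_iz-T_iz'}_G^2\le\norm{z-z'}_G^2-\tfrac\lambda4\inprod{Rx-Rx'}{x-x'}-\lambda^2\norm{y-y'}_n^2 .
\]
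\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Put $g=\bR x-\bR x'$, $h=y-y'$ and $\Pi=\inprod{\bar g}{x-x'}$.
Averaged over $i$, the three terms of $\norm{z-z'}_G^2$ change by at most
\begin{gather*}
-2\lambda\Pi+2\lambda\kappa\inprod{\bar g}{\bar h}+\lambda^2\big(\norm{\bar g}^2+\norm{g-h}_n^2\big),\\
2\lambda\kappa\inprod{\bar h}{\bar g-\bar h}+(1-\alpha)\lambda^2\norm{g-h}_n^2,\\
(5-2\alpha)\lambda^2\big(\norm g_n^2-\norm h_n^2\big),
\end{gather*}
respectively.
We use $4\inprod{\bar g}{\bar h}-2\norm{\bar h}^2\le2\norm{\bar g}^2$, then $\norm{g-h}_n^2\le2\norm g_n^2+2\norm h_n^2$, and then $\norm{\bar g}^2\le\norm g_n^2\le\Pi$.
The total change is at most
\[
-\lambda\big(2-2\kappa-\lambda(6+4(1-\alpha))\big)\Pi-\lambda^2\norm h_n^2 .
\]
Since $n\ge2$, we have $4(1-\alpha)\le\min\{2(n-\theta),4\}\le1+\frac32(n-\theta)$.
Hence $2\kappa+\lambda(6+4(1-\alpha))\le\frac72\lambda c\le\frac74$.
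\end{proof}

From now on $x^\star$ attains the minimum in $C_R$.
Define
\[
q_k=\Exp\norm{y^k-\bR x^\star}_n^2,\qquad V_k=\Exp\norm{d(z^k)}_n^2,\qquad S_k=\Exp\norm{z^{k+1}-z^k}_G^2 .
\]
These quantities satisfy
\begin{equation}\label{eq:basic}
q_{k+1}=\rho q_k+\tfrac1np_k,\qquad V_k\le2p_k+2q_k,\qquad\lambda^2V_k\le S_k\le\lambda^2(r_k+7V_k).
\end{equation}
For the last relation, note that $\norm{T_iz-z}_G^2=\lambda^2\norm{d_i+\bar y}^2+(6-3\alpha)\lambda^2\norm{d_i}^2$.
By \eqref{eq:normcomp} we have $\norm{z^0-z^\star}_G^2\le C_R$, and by definition $\lambda nq_0\le C_R$.
Lemma~\ref{lem:contract} with $z'=z^\star$, followed by \eqref{eq:basic}, gives
\begin{equation}\label{eq:sums}
\begin{gathered}
\sum_kp_k\le\sum_k\Exp\inprod{Rx^k}{x^k-x^\star}\le\frac{4C_R}\lambda,\qquad\sum_kq_k\le\frac{5C_R}\lambda,\\
\sum_kV_k\le\frac{18C_R}\lambda,\qquad\sum_kS_k\le130\lambda C_R .
\end{gathered}
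\end{equation}
Thus $S_j$ is small at some time $j$.
The next two lemmas describe what this implies at all later times.

\begin{lem}\label{lem:shift}
Let Assumptions~\ref{ass:op} and~\ref{ass:par} hold and fix $j\in\N$.
There is a process $\tilde z^l=(\tilde x^l,\tilde y^l)$, $l\ge j$, such that $\tilde z^l$ has the law of $z^{l+1}$ and
\[
\Exp\norm{\tilde z^l-z^l}_G^2\le S_j,\qquad\sum_{l\ge j}b_l\le\frac{4S_j}\lambda,\qquad\text{where }b_l=\Exp\norm{\bR\tilde x^l-\bR x^l}_n^2 .
\]
\end{lem}

\begin{lem}\label{lem:restart}
Let Assumptions~\ref{ass:op} and~\ref{ass:par} hold, fix $j\in\N$, and put $\bar S=(1+\lambda n)S_j/\lambda^2$.
Then
\begin{enumerate}
\item[(i)] $r_l+V_l\lesssim\bar S$ for every $l\ge j$;
\item[(ii)] $\sum_{l\ge j}V_l\lesssim n\bar S$;
\item[(iii)] $\sum_{l\ge j}(r_l-S_j/\lambda^2)_+\le28\lambda\sum_{l\ge j}V_l$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
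Draw one more uniform index $i'$, independent of all the others.
Set $\tilde z^j=T_{i'}z^j$ and $\tilde z^{l+1}=T_{i^l}\tilde z^l$.
Both $\tilde z^l$ and $z^{l+1}$ are obtained from $z^j$ by $l-j+1$ independent updates, so they have the same law.
Moreover, $\Exp\norm{\tilde z^j-z^j}_G^2=S_j$.
The index $i^l$ is independent of $(z^l,\tilde z^l)$, so Lemma~\ref{lem:contract} and \eqref{eq:coco} give
\[
\Exp\norm{\tilde z^{l+1}-z^{l+1}}_G^2\le\Exp\norm{\tilde z^l-z^l}_G^2-\tfrac\lambda4b_l .
\]
Summation proves both bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:restart}]
The states form a time-homogeneous Markov chain.
By conditioning on $z^j$, and using the convexity of $t\mapsto t_+$ in (iii), it suffices to treat $j=0$ with $z^0$ deterministic.
Let $\tilde z^l$ and $b_l$ be given by Lemma~\ref{lem:shift}.

\emph{Means.}
By \eqref{eq:wU}, $\lambda\Exp Rx^l=\Exp w(z^l)-\Exp w(z^{l+1})=\Exp w(z^l-\tilde z^l)$.
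Therefore
\begin{equation}\label{eq:meanres}
\norm{\Exp Rx^l}^2\le S_0/\lambda^2 .
\end{equation}
Let $I^l=\Exp d(z^l)$.
Since $\Exp y^{l+1}=\Exp y^l+I^l/n$, we have $I^{l+1}=\rho I^l+\Exp[\bR\tilde x^l-\bR x^l]$, and so
\[
\norm{I^l}_n\le\rho^l\norm{I^0}_n+\textstyle\sum_{t<l}\rho^{l-1-t}\sqrt{b_t}.
\]
Here $\norm{I^0}_n^2=V_0\le S_0/\lambda^2$ and $\sum_t\rho^{2t}\le\sum_t\rho^t=n$.
The Cauchy--Schwarz inequality and Young's convolution inequality give, respectively,
\begin{equation}\label{eq:I}
\norm{I^l}_n^2\le\frac{2S_0}{\lambda^2}+\frac{8nS_0}\lambda\le8\bar S,\qquad
\sum_l\norm{I^l}_n^2\le\frac{2nS_0}{\lambda^2}+\frac{8n^2S_0}\lambda\le8n\bar S .
\end{equation}

\emph{Variance of the state.}
Let $W_l=\Var_Gz^l$ and $X_l=\Var_n\bR x^l$.
We decompose $W_{l+1}$ by conditioning on the index $i^l$, which is independent of $z^l$.
The mean conditional variance is $\frac1n\sum_i\Var_G(T_iz^l)$.
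Lemma~\ref{lem:contract}, applied to two independent copies of $z^l$, bounds it by $W_l-\frac\lambda4X_l$.
The conditional mean is $D\Exp z^l+U_{i^l}I^l_{i^l}$, and by \eqref{eq:wU} its variance is at most $7\lambda^2\norm{I^l}_n^2$.
Hence
\begin{equation}\label{eq:var}
W_{l+1}\le W_l-\tfrac\lambda4X_l+7\lambda^2\norm{I^l}_n^2 .
\end{equation}
As $W_0=0$, it follows that
\begin{equation}\label{eq:Xsum}
\textstyle\sum_lX_l\le28\lambda\sum_l\norm{I^l}_n^2,\qquad W_l\le56\lambda^2n\bar S .
\end{equation}
Since $W_{l+1}=\Var_G\tilde z^l$, Lemma~\ref{lem:shift} gives $|\sqrt{W_{l+1}}-\sqrt{W_l}|\le\sqrt{S_0}$.
Combining \eqref{eq:sqrt} with \eqref{eq:I}--\eqref{eq:Xsum}, and using $nS_0\le\bar S$, we obtain
\begin{equation}\label{eq:Xsup}
X_l\le\tfrac8\lambda\sqrt{S_0W_l}+28\lambda\norm{I^l}_n^2\lesssim\sqrt{nS_0\bar S}+\bar S\lesssim\bar S .
\end{equation}

\emph{Variance of the memory.}
Let $Y_l=\Var_ny^l$.
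The law of $y_i^{l+1}$ is the mixture of those of $y_i^l$ and $R_ix^l$ with weights $\rho$ and $1/n$.
Thus $Y_0=0$ and
\[
Y_{l+1}=\rho Y_l+\tfrac1nX_l+\tfrac\rho n\norm{I^l}_n^2 .
\]
The supremum and the sum of $Y_l$ are therefore bounded by those of $X_l+\norm{I^l}_n^2$.

Finally, $\norm{I^l}_n^2\le V_l\le\norm{I^l}_n^2+2X_l+2Y_l$, and \eqref{eq:meanres} gives $r_l\le S_0/\lambda^2+X_l$.
All three claims now follow from \eqref{eq:I}, \eqref{eq:Xsum} and \eqref{eq:Xsup}.
\end{proof}

\subsection{Convergence Theorems}
We state the two upper bounds for general $L$ and prove them after a short discussion.

\begin{thm}\label{thm:comp}
Let Assumptions~\ref{ass:op} and~\ref{ass:par} hold.
For every $k\in\N$, the iterates of \eqref{eq:svag} satisfy
\[
\tfrac1n\textstyle\sum_{i=1}^n\Exp\norm{R_ix^k-R_ix^\star}^2\le\dfrac{92L^2C_R}{\sqrt{\eta(k+1)}} .
\]
\end{thm}

\begin{thm}\label{thm:total}
Let Assumptions~\ref{ass:op} and~\ref{ass:par} hold, let $k\ge1/\eta$, and put $m=\min\{n,\sqrt{k/\eta}\}$.
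The iterates of \eqref{eq:svag} satisfy
\[
\Exp\norm{Rx^k}^2\lesssim L^2C_R\Big(\frac1{\eta k}+\frac{\eta m}k\log^2\frac1\eta\Big).
\]
\end{thm}

The first term in Theorem~\ref{thm:total} is the rate of the forward method with the same step-size.
The second is caused by sampling.
The weight $\theta$ enters only through $C_R$ and the admissible range of $\eta$.
In Section~\ref{sec:examples}, $m$ will be the order of the number of iterations during which the example disturbs the method.

In both proofs we take $C_R=1$.
If $C_R=0$, then $z^0=z^\star$.
Otherwise we replace $R_i$ by $x\mapsto R_i(ax)/a$ and $z^0$ by $z^0/a$, with $a=\sqrt{C_R}$.

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
By \eqref{eq:sums}, some $j\le k$ has $S_j\le130\lambda/(k+1)$.
Let $\Phi_l=\Exp\norm{z^l-z^\star}_G^2\le1$.
Lemma~\ref{lem:shift} gives $|\sqrt{\Phi_{k+1}}-\sqrt{\Phi_k}|\le\sqrt{S_j}$.
By Lemma~\ref{lem:contract} and \eqref{eq:sqrt},
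\[
\tfrac\lambda4p_k\le\Phi_k-\Phi_{k+1}\le2\sqrt{S_j}.
\]
The claim follows since $8\sqrt{130}<92$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Put $\epsilon=(\lambda k)^{-1/2}\le1$ and $\bar V=(1+\lambda m)\epsilon^2$.
Note that $2\le m\le k$.
By \eqref{eq:sums} we can fix $j\le k/2$ with $S_j\le260\lambda^2\epsilon^2$.

\emph{Step 1: the innovations.}
We claim that
\begin{equation}\label{eq:V}
V_l\lesssim\bar V\quad(l\ge k/2),\qquad\textstyle\sum_{l\ge j}V_l\lesssim m\bar V .
\end{equation}
If $m=n$, this is Lemma~\ref{lem:restart}(i) and (ii).
Otherwise $m=\sqrt{k/\lambda}$, so that $\bar V\ge\epsilon$ and $m\bar V\ge1/\lambda$.
The second bound then follows from \eqref{eq:sums}.
For the first, write
\[
q_l=\rho^lq_0+\tfrac1n\textstyle\sum_{t<l}\rho^{l-1-t}p_t .
\]
We have $\rho^s/n\le1/(s+1)$ for all $s\in\N$.
By \eqref{eq:sums} and $\lambda nq_0\le1$, the term $\rho^lq_0$ and the terms with $t\le l/2$ contribute at most $9/(\lambda l)$.
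By Theorem~\ref{thm:comp}, the remaining terms contribute $\lesssim(\lambda l)^{-1/2}$.
Hence $V_l\le2p_l+2q_l\lesssim\epsilon$ for $l\ge k/2$, which proves \eqref{eq:V}.

\emph{Step 2: a long window.}
Let $\bar r(t)=\frac1t\sum_{l=k-t+1}^kr_l$, and let $t_0$ be the largest power of two with $t_0\le m/2$.
Every window with $t\le t_0$ lies after time $k/2$.
Lemma~\ref{lem:restart}(iii) and \eqref{eq:V} give
\begin{equation}\label{eq:long}
\bar r(t_0)\lesssim\epsilon^2+\lambda\bar V .
\end{equation}

\emph{Step 3: halving the window.}
Let $t\le t_0$ be even.
Start the forward iteration $\hat x^{l+1}=\hat x^l-\lambda R\hat x^l$ at $\hat x^{k-t+1}=x^{k-t+1}$, and put
\[
\Delta_l=\Exp\norm{x^l-\hat x^l}^2,\qquad\Delta'_l=\Exp\norm{Rx^l-R\hat x^l}^2 .
\]
The last term of \eqref{eq:xstep} has conditional mean zero.
By \eqref{eq:forward} and Young's inequality,
\[
\Delta_{l+1}\le(1+\tfrac1t)(\Delta_l-\lambda\Delta_l')+\big((1+t)\tfrac{\kappa^2}{n^2}+\lambda^2\big)V_l .
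\]
Multiply by $(1+1/t)^{k-l}\in[1,e]$ and sum over the window.
Since $\Delta_{k-t+1}=0$, we get
\[
\frac1t\sum_{l=k-t+1}^k\Delta_l'\lesssim\Big(\lambda+\frac{t\kappa^2}{\lambda n^2}\Big)\bar V\le\lambda\bar V+\frac tn\epsilon^2 .
\]
The last inequality uses $\kappa^2(1+\lambda m)/(\lambda n)\le\kappa+\kappa^2\le1$.

The sequence $\norm{R\hat x^l}$ is nonincreasing.
Its mean square over the second half of the window is therefore at most its mean square over the whole window.
Two applications of Minkowski's inequality give
\[
\sqrt{\bar r(t/2)}-\sqrt{\bar r(t)}\le(1+\sqrt2)\Big(\frac1t\sum_{l=k-t+1}^k\Delta'_l\Big)^{1/2}\lesssim\sqrt{\lambda\bar V}+\epsilon\sqrt{t/n}.
\]
Let $t_1$ be the largest power of two with $t_1\le\max\{1,\lambda t_0\}$.
At most $\log_2(2/\lambda)$ halvings lead from $t_0$ to $t_1$.
The terms $\sqrt{t/n}$ form a geometric sequence bounded by one.
With \eqref{eq:long}, we obtain
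\begin{equation}\label{eq:short}
\bar r(t_1)\lesssim\epsilon^2+\lambda\bar V\log^2(1/\lambda).
\end{equation}

\emph{Step 4: the last iterate.}
Choose $l$ with $k-t_1<l\le k$ and $r_l\le\bar r(t_1)$.
Then $k-l\le\lambda m$.
Lemma~\ref{lem:shift} gives $|\sqrt{r_{s+1}}-\sqrt{r_s}|\le\sqrt{b_s}$ for $s\ge j$, and $\sum_sb_s\lesssim\lambda\epsilon^2$.
By the Cauchy--Schwarz inequality,
\[
(\sqrt{r_k}-\sqrt{r_l})^2\lesssim\lambda m\cdot\lambda\epsilon^2\le\lambda\bar V .
\]
Hence $r_k$ also satisfies the bound \eqref{eq:short}.
The theorem follows from $\lambda\bar V=\lambda\epsilon^2+\lambda m/k$ and $\lambda\log^2(1/\lambda)\lesssim1$.
\end{proof}

\section{Worst-Case Examples}\label{sec:examples}
We now construct problems that match the upper bounds, apart from the logarithm in Theorem~\ref{thm:total}.
We then show that gradients cannot produce the same orders in $k$.

\subsection{Cocoercive Operators Case}

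\begin{thm}\label{thm:lower}
Let $n\ge2$, $\theta\in[0,n]$, $0<\eta\le1/c$ and $k\ge\max\{n,1/\eta\}$, and put $m=\min\{n,\sqrt{k/\eta}\}$.
Each of the inequalities
\[
\tfrac1n\textstyle\sum_{i=1}^n\Exp\norm{R_ix^k-R_ix^\star}^2\gtrsim\dfrac{L^2}{\sqrt{\eta k}},\qquad
\Exp\norm{Rx^k}^2\gtrsim L^2\Big(\dfrac1{\eta k}+\dfrac{\eta m}k\Big)
\]
holds for some problem satisfying Assumption~\ref{ass:op} in dimension $N\lesssim\sqrt{\eta k}$.
The problem may depend on $n$, $\theta$, $\lambda$, $L$ and $k$.
It has $X^\star=\{0\}$ and $R_i0=0$ for all $i$, and the initial state satisfies $\norm{x^0}=1$, $y_i^0=R_ix^0$ and $C_R\le2$.
\end{thm}

\begin{cor}\label{cor:tuned}
Let $n\ge2$ and $k\ge\max\{n,8\}$.
\begin{enumerate}
\item[(i)] For $\theta=n$ and $\eta=1/4$, we have $\mathcal R_k\asymp\min\{n/k,\,k^{-1/2}\}$.
\item[(ii)] For every $\theta\in[0,n]$ and $0<\eta\le1/c$, we have $\mathcal R_k\gtrsim\min\{\sqrt n/k,\,k^{-2/3}\}$.
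\item[(iii)] For $\theta=n$ and $\eta=\frac14\max\{n^{-1/2},k^{-1/3}\}$, we have $\mathcal R_k\lesssim\min\{\sqrt n/k,\,k^{-2/3}\}\log^2n$.
\end{enumerate}
\end{cor}

The operators in Theorem~\ref{thm:lower} have a common zero and the memory is initialized exactly.
The slowdown is thus due neither to disagreement at the solution nor to poor initial stored values.

We will build operators that are $\frac2L$-cocoercive, and hence also $\frac1L$-cocoercive.
We normalize $L/2$ to one, so that $\lambda=\eta/2\le1/(2c)$ and Section~\ref{sec:reform} applies.
Computing $C_R$ with $L/2$ in place of $L$ can only increase it.
Fix
\[
\delta=10^{-8},\qquad\omega=\sqrt{\delta/\max\{1,\lambda k\}},\qquad a(\nu)=\frac{\im\nu}{1+2\im\nu}\quad(\nu>0).
\]
Then $\operatorname{Re}a(\nu)=2|a(\nu)|^2$, $|a(\nu)|\le\nu$ and $|a(\nu)-\im\nu|\le2\nu^2$.
Multiplication by $a(\nu)$ is a $2$-cocoercive operator on $\C$.
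If every $R_i$ is this operator and $(x^0,y^0_i)=(1,a(\nu))$, then $\zeta^l=\Exp x^l$ and $\chi^l=\Exp y_i^l$ satisfy
\begin{equation}\label{eq:mean}
\zeta^{l+1}=\zeta^l-\lambda\big(\alpha a(\nu)\zeta^l+(1-\alpha)\chi^l\big),\qquad\chi^{l+1}=\rho\chi^l+\tfrac1na(\nu)\zeta^l .
\end{equation}
Up to time $k$, this recursion is close to a pure rotation.

\begin{lem}\label{lem:rot}
For $0<\nu\le\omega$ and $0\le l\le k$, the solution of \eqref{eq:mean} with $(\zeta^0,\chi^0)=(1,a(\nu))$ satisfies
\begin{gather*}
|\zeta^l-e^{-\im\lambda\nu l}|\le6\delta,\qquad|\zeta^{l+1}-\zeta^l+\im\lambda\nu\zeta^l|\le5\lambda\nu^2,\\
|a(\nu)\zeta^l-\chi^l|\le4\nu\min\{1,\lambda n\nu\}.
\end{gather*}
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:rot}]
Write $a=a(\nu)$, $Z=\max_{l\le k}|\zeta^l|$ and $\iota^l=a\zeta^l-\chi^l$, and let $l\le k$.
Since $\chi^l$ is a convex combination of $a\zeta^0,\dots,a\zeta^l$, we have $|\chi^l|\le\nu Z$ and $|\zeta^{l+1}-\zeta^l|\le\lambda\nu Z$.
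Together with $\iota^0=0$ and $\iota^{l+1}=\rho\iota^l+a(\zeta^{l+1}-\zeta^l)$, this gives
\[
|\iota^l|\le\min\{2\nu,\lambda n\nu^2\}Z .
\]
As $\zeta^{l+1}-\zeta^l=-\lambda a\zeta^l+\frac\kappa n\iota^l$, we get
\[
|\zeta^{l+1}-\zeta^l+\im\lambda\nu\zeta^l|\le(2+\kappa)\lambda\nu^2Z\le\tfrac52\lambda\nu^2Z .
\]
Hence $|\zeta^{l+1}-e^{-\im\lambda\nu}\zeta^l|\le3\lambda\nu^2Z$.
Summing, and using $\lambda k\nu^2\le\delta$, gives $|\zeta^l-e^{-\im\lambda\nu l}|\le3\delta Z$.
It follows that $Z\le1+3\delta Z$, so $Z\le2$, and all three bounds follow.
\end{proof}

We turn to the main construction.
Assume that $\lambda k\ge1/\delta$, and let $M$ be an integer with
\begin{equation}\label{eq:M}
\min\Big\{n,\frac1{2\lambda\omega}\Big\}\le M\le\frac1{\lambda\omega},\qquad\lambda M\ge4 .
\end{equation}
Then $M\le\sqrt{k/(\delta\lambda)}\le k$.
Put $\varphi_l=1+\lambda\omega(k-l)$ and $J=\lceil\varphi_0/\delta\rceil$.
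On $\C^J$ define, for $j=1,\dots,J$,
\[
\nu_j=\omega j/J,\qquad(Au)_j=a(\nu_j)u_j,\qquad h_j=J^{-1/2},\qquad u^0_j=J^{-1/2}e^{\im\varphi_0j/J}.
\]
Let $(\zeta_j^l,\chi_j^l)$ be the solution in Lemma~\ref{lem:rot} for $\nu=\nu_j$.
Set $\hat u_j^l=\zeta_j^lu_j^0$ and $\hat y_j^l=\chi_j^lu_j^0$.
This is the mean trajectory of SVAG when all operators equal $A$.
Its phases are chosen to be nearly aligned at time $k$.
Define
\[
\tau=\inprod h{\hat u^{k-M}},\qquad\mu=\frac{\sqrt\delta}{\lambda M}\le1,\qquad\psi(u)=\sqrt\mu\,(\inprod hu-\tau)_+,\qquad B=\sqrt\mu\,\lambda\omega M,
\]
so that
\begin{equation}\label{eq:B}
B^2=\delta^{3/2}M/k .
\end{equation}
Choose $\sigma_1,\dots,\sigma_n\in\{-1,0,1\}$ with sum zero and with at most one zero entry.
Then $\norm\sigma_n^2\ge\frac23$.
For $x=(u,v)\in\C^J\times\R$, the operators are
\begin{equation}\label{eq:example}
R_i(u,v)=(Au,\,0)+\tfrac14\big(\sqrt\mu\,\psi(u)h,\;v+\sigma_i\psi(u)\big).
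\end{equation}
We start SVAG from $x^0=(u^0,0)$ and $y_i^0=R_ix^0$, and write $x^l=(u^l,v^l)$.
The next three lemmas refer to this construction.

\begin{lem}\label{lem:ramp}
The operators \eqref{eq:example} are $1$-cocoercive, they vanish at the origin, and $X^\star=\{0\}$.
Moreover, $\psi(\hat u^l)=0$ for $l\le k-M$, and
\[
\frac B{4M}\le\psi(\hat u^{l+1})-\psi(\hat u^l)\le\frac BM\qquad(k-M\le l<k).
\]
\end{lem}

\begin{lem}\label{lem:track}
For $0\le l\le k$, we have $|\Exp\psi(u^l)-\psi(\hat u^l)|\le B/100$.
\end{lem}

\begin{lem}\label{lem:noise}
If in addition $M\le n$, then $\Exp(v^k)^2\gtrsim\lambda B^2$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:ramp}]
Let $\pi_l=\inprod h{\hat u^l}$ and $l\le k$.
By Lemma~\ref{lem:rot}, $\pi_l$ is within $6\delta$ of $\frac1J\sum_j\cos(\varphi_lj/J)$.
This Riemann sum is within $\varphi_l/J\le\delta$ of its integral, so
\begin{equation}\label{eq:sinc}
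\big|\pi_l-(\sin\varphi_l)/\varphi_l\big|\le7\delta .
\end{equation}
Likewise, $(\pi_{l+1}-\pi_l)/(\lambda\omega)$ is within $6\delta+5\omega$ of $\frac1J\sum_j\frac jJ\sin(\varphi_lj/J)$.
If $\varphi_l\le3$, that sum is within $4/J\le4\delta$ of $\int_0^1t\sin(\varphi_lt)\,dt$.
As a function of $\varphi_l\in[1,3]$, the integral is concave and at most $\frac12$.
Its endpoint values $\sin1-\cos1$ and $(\sin3-3\cos3)/9$ both exceed $0.3$.
Therefore
\begin{equation}\label{eq:slope}
\tfrac14\lambda\omega\le\pi_{l+1}-\pi_l\le\lambda\omega\qquad\text{if }\varphi_l\le3 .
\end{equation}
By \eqref{eq:M} we have $\varphi_{k-M}\in[1,2]$, so \eqref{eq:sinc} gives $\tau>0.45$.
Let $l\le k-M$.
If $\varphi_l\le3$, then $\pi_l\le\tau$ by \eqref{eq:slope}.
Otherwise $\pi_l\le\frac13+7\delta<\tau$ by \eqref{eq:sinc}.
Together with \eqref{eq:slope}, this proves the claims about $\psi(\hat u^l)$.

For cocoercivity, write the second summand of \eqref{eq:example} as $\frac14H_i(u,v)$, and let $\Delta$ denote differences between two points.
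Since $t\mapsto t_+$ is nondecreasing and $1$-Lipschitz,
\begin{align*}
\inprod{\Delta H_i}{(\Delta u,\Delta v)}&\ge(\Delta\psi)^2+\sigma_i\Delta\psi\Delta v+(\Delta v)^2\\
&\ge\tfrac12\big(\mu(\Delta\psi)^2+(\Delta v+\sigma_i\Delta\psi)^2\big)=\tfrac12\norm{\Delta H_i}^2 .
\end{align*}
Both summands of \eqref{eq:example} are thus $2$-cocoercive, and $R_i$ is $1$-cocoercive.
As $\tau>0$, we have $R_i0=0$ and $\inprod{Rx}x\ge2\norm{Au}^2+\frac14v^2$.
Since $A$ is invertible, $X^\star=\{0\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
The $\C^J$-parts of the iterates and of the stored values form a run of SVAG in which all $n$ operators equal $u\mapsto Au+\frac14\sqrt\mu\,\psi(u)h$.
This operator is $1$-cocoercive, being a sum of two $2$-cocoercive ones.
In this proof, $z^l$, $T_i$ and $d$ refer to that run.

Let $\hat z^l$ be the state with iterate $\hat u^l$ and with all $n$ stored values equal to $\hat y^l$.
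Put
\[
\iota^l=A\hat u^l-\hat y^l,\qquad f^l=\tfrac14\sqrt\mu\,\psi(\hat u^l)h,\qquad\bar U=\tfrac1n\textstyle\sum_iU_i .
\]
Then $\hat z^0=z^0$ because $\psi(u^0)=0$, and \eqref{eq:mean} says that $\hat z^{l+1}=D\hat z^l+\bar U\iota^l$.
Since $T_i\hat z^l=D\hat z^l+U_i(\iota^l+f^l)$,
\begin{equation}\label{eq:split}
T_iz^l-\hat z^{l+1}=(T_iz^l-T_i\hat z^l)+(U_i-\bar U)\iota^l+U_if^l .
\end{equation}
Let $g=d(z^l)-d(\hat z^l)$, and take averages over $i$ in the norm $\norm\cdot_G$.
By Lemma~\ref{lem:contract}, \eqref{eq:coco} and $\lambda\le\frac14$, the first term on the right has mean square at most $\norm{z^l-\hat z^l}_G^2-\frac12\lambda^2\norm g_n^2$.
The second has mean zero and mean square at most $7\lambda^2\norm{\iota^l}^2$.
The first term equals $D(z^l-\hat z^l)+U_ig_i$, so twice its mean inner product with the second is at most
\[
14\lambda^2\norm g_n\norm{\iota^l}\le\tfrac12\lambda^2\norm g_n^2+98\lambda^2\norm{\iota^l}^2 .
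\]
We treat the third term of \eqref{eq:split} by Minkowski's inequality.
For $\mathcal E_l=(\Exp\norm{z^l-\hat z^l}_G^2)^{1/2}$ this gives
\[
\mathcal E_{l+1}\le\big(\mathcal E_l^2+105\lambda^2\norm{\iota^l}^2\big)^{1/2}+\sqrt7\lambda\norm{f^l}.
\]
By induction,
\[
\mathcal E_l\le\Big(105\lambda^2\sum_{t<l}\norm{\iota^t}^2\Big)^{1/2}+\sqrt7\lambda\sum_{t<l}\norm{f^t}.
\]
Lemma~\ref{lem:rot} and \eqref{eq:M} give $\norm{\iota^t}\le8\lambda\omega^2M$.
By Lemma~\ref{lem:ramp}, at most $M$ of the vectors $f^0,\dots,f^k$ are nonzero, and each has norm at most $\frac14\mu\lambda\omega M$.
Since $\lambda\omega\sqrt k=\sqrt{\lambda\delta}\le\frac12\sqrt\delta$ and $\lambda M\mu=\sqrt\delta$, we obtain $\mathcal E_l\le42\sqrt\delta\,\lambda\omega M$ for $l\le k$.
The function $\psi$ is $\sqrt\mu$-Lipschitz, so \eqref{eq:normcomp} yields
\[
|\Exp\psi(u^l)-\psi(\hat u^l)|\le\sqrt{2\mu}\,\mathcal E_l\le60\sqrt\delta\,B\le B/100 .\qedhere
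\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\gamma_i^l$ be the last coordinate of $y_i^l$, and put
\[
\beta_i^l=\tfrac14\big(v^l+\sigma_i\psi(u^l)\big)-\gamma_i^l,\qquad\xi^l=\beta^l_{i^l}-\bar\beta^l .
\]
The $\xi^l$ are martingale differences.
Because $\sum_i\sigma_i=0$, the update \eqref{eq:svag} gives
\begin{equation}\label{eq:linear}
\begin{aligned}
v^{l+1}&=v^l-\lambda\big(\tfrac\alpha4v^l+(1-\alpha)\bar\gamma^l\big)-\lambda\alpha\xi^l,\\
\bar\gamma^{l+1}&=\rho\bar\gamma^l+\tfrac1{4n}v^l+\tfrac1n\xi^l,
\end{aligned}
\end{equation}
with $v^0=\bar\gamma^0=0$.
Let $(K_t,K'_t)$ solve \eqref{eq:linear} with $\xi=0$ and initial value $(-\lambda\alpha,1/n)$.
Then $v^k=\sum_{t<k}K_t\xi^{k-1-t}$, and by orthogonality
\begin{equation}\label{eq:orth}
\Exp(v^k)^2=\textstyle\sum_{t<k}K_t^2\,\Exp(\xi^{k-1-t})^2 .
\end{equation}

We first bound the coefficients.
Since $\lambda n\ge\lambda M\ge4$, we have $1/n\le\lambda/4$ and $1-\alpha=\kappa/(\lambda n)\le\frac18$.
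If $|K_t|\le2\lambda$ and $|K_t'|\le\lambda/2$, then $|K_{t+1}-K_t|\le\lambda^2/2$ and $|K_{t+1}'|\le\lambda/2$.
By induction, $|K_t-K_0|\le\lambda/2$ for $t\le1/\lambda$, and so
\begin{equation}\label{eq:K}
|K_t|\ge\tfrac38\lambda\qquad(0\le t\le1/\lambda).
\end{equation}

We next bound the noise.
Let $\Gamma_l=\frac1n\sum_i\sigma_i\Exp\beta_i^l$.
By $\sum_i\sigma_i=0$ and the inequalities of Cauchy--Schwarz and Jensen,
\[
\Exp(\xi^l)^2=\tfrac1n\textstyle\sum_i\Exp(\beta_i^l-\bar\beta^l)^2\ge\Gamma_l^2 .
\]
Put $\Psi_l=\Exp\psi(u^l)$.
From $\Exp\gamma_i^{l+1}=\Exp\gamma_i^l+\frac1n\Exp\beta_i^l$ we get
\[
\Gamma_0=0,\qquad\Gamma_{l+1}=\rho\Gamma_l+\tfrac14\norm\sigma_n^2(\Psi_{l+1}-\Psi_l).
\]
Hence
\[
\Gamma_l=\tfrac14\norm\sigma_n^2\Lambda_l(\Psi),\qquad\Lambda_l(\Psi)=\textstyle\sum_{t<l}\rho^{l-1-t}(\Psi_{t+1}-\Psi_t).
\]
Summation by parts shows that $\Lambda_l(\Psi)$ is $\Psi_l$ minus a convex combination of $\Psi_0,\dots,\Psi_{l-1}$.
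By Lemma~\ref{lem:track}, it differs by at most $B/50$ from $\Lambda_l(\hat\Psi)$, where $\hat\Psi_l=\psi(\hat u^l)$.
For $k-M/2\le l\le k$, Lemma~\ref{lem:ramp} and $M\le n$ give
\[
\Lambda_l(\hat\Psi)\ge\rho^{n-1}B/8\ge B/(8e).
\]
Thus $\Lambda_l(\Psi)\ge B/40$ and $\Gamma_l\ge B/240$ for these $l$.

At least $1/\lambda$ integers $t$ are covered by \eqref{eq:K}.
Each of them has $k-1-t\ge k-2/\lambda\ge k-M/2$.
The claim now follows from \eqref{eq:orth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Every example used below has $\norm{x^0}=1$ and $\norm{y_i^0}\le\omega$.
Since $k\ge n$,
\[
C_R\le(1+\omega/2)^2+\lambda n\omega^2\le2 .
\]
First let every $R_i$ be multiplication by $a(\omega)$ on $\C$, with $x^0=1$.
Jensen's inequality and Lemma~\ref{lem:rot} give
\begin{equation}\label{eq:single}
p_k\ge r_k\ge|a(\omega)\zeta^k|^2\ge\omega^2/4\gtrsim\min\{1,1/(\eta k)\}.
\end{equation}
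If $\lambda k<1/\delta$, this is bounded below by an absolute constant.
That proves the theorem in this case, because $\eta k\ge1$ and $\eta m/k\le1$.

Now assume $\lambda k\ge1/\delta$.
The example \eqref{eq:example} has dimension $2J+1\lesssim\sqrt{\eta k}$.
Let $M_0=\lfloor1/(\lambda\omega)\rfloor$.
Then $M_0\ge1/(2\lambda\omega)\ge\sqrt{k/\eta}$, and $M=M_0$ satisfies \eqref{eq:M}.
With this choice, Lemmas~\ref{lem:ramp} and~\ref{lem:track} give $\Exp\psi(u^k)\ge B/5$.
Keeping only the last coordinate and using \eqref{eq:B}, we find
\[
p_k\ge\frac1{16n}\sum_i\Exp\big(v^k+\sigma_i\psi(u^k)\big)^2\ge\frac1{24}\Exp\psi(u^k)^2\gtrsim\frac{M_0}k\ge\frac1{\sqrt{\eta k}} .
\]

For the total residual, it suffices to obtain each of the two terms on some example.
The term $1/(\eta k)$ is given by \eqref{eq:single}.
If $\lambda m<4$, then $\eta m/k\lesssim1/(\eta k)$ and we are done.
Otherwise $M=\min\{n,M_0\}\ge m$ satisfies \eqref{eq:M} and $M\le n$.
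The last coordinate of $Rx^k$ is $v^k/4$, so Lemma~\ref{lem:noise} and \eqref{eq:B} give $r_k\gtrsim\lambda M/k\gtrsim\eta m/k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tuned}]
Theorems~\ref{thm:total} and~\ref{thm:lower} give \eqref{eq:mainR}.
Parts (i) and (iii) follow by substitution, where $k\ge8$ ensures $\eta k\ge1$.
For (ii) with $\eta k\ge1$, combine Theorem~\ref{thm:lower} with
\[
\frac1{\eta k}+\frac{\eta n}k\ge\frac{2\sqrt n}k,\qquad\frac1{\eta k}+\sqrt{\frac\eta k}\ge k^{-2/3}.
\]
If $\eta k<1$, then \eqref{eq:single}, whose proof does not use $\eta k\ge1$, gives $\mathcal R_k\gtrsim1$.
\end{proof}

\subsection{Cocoercive Gradients Case}
The following consequence of Lemma~\ref{lem:restart} is included for comparison.
Only the exponents of $k$ matter here, so we do not track the dependence on $n$ and $\eta$.

\begin{prop}\label{prop:grad}
Let Assumptions~\ref{ass:op} and~\ref{ass:par} hold, with $R_i=\nabla f_i$ for convex functions $f_i$.
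There is a constant $K$, depending only on $n$ and $\eta$, such that for all $k\ge1$,
\[
p_k\le KL^2C_R/k,\qquad r_k\le KL^2C_R/k^2 .
\]
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:grad}]
Take $L=C_R=1$, and let $K$ change from line to line.
Put $F=\frac1n\sum_if_i$ and $F_l=\Exp F(x^l)-F(x^\star)$.
Convexity gives $F_l\le\Exp\inprod{Rx^l}{x^l-x^\star}$.
By \eqref{eq:sums}, some $j\le k/2$ has $F_j+S_j\le K/k$.
Lemma~\ref{lem:restart}(ii) then gives $\sum_{l\ge j}V_l\le K/k$.

For any vector $g$, smoothness and $\lambda\le1$ imply
\[
F(x-\lambda g)\le F(x)-\tfrac\lambda2\norm{Rx}^2+\tfrac\lambda2\norm{g-Rx}^2 .
\]
With \eqref{eq:xstep}, this yields $F_{l+1}\le F_l-\frac\lambda2r_l+\frac\lambda2V_l$.
Hence $F_k\le K/k$ and $\sum_{l\ge j}r_l\le K/k$.
The first claim follows from $p_k\le2F_k$, which is obtained by averaging the inequality
\[
\tfrac12\norm{\nabla f_i(x)-\nabla f_i(x^\star)}^2\le f_i(x)-f_i(x^\star)-\inprod{\nabla f_i(x^\star)}{x-x^\star}
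\]
for convex $1$-smooth functions \cite[Theorem 2.1.5]{nesterov}.

By \eqref{eq:basic} we also have $\sum_{l\ge j}S_l\le K/k$.
Some $j'\in\{j,\dots,k\}$ therefore has $S_{j'}\le K/k^2$.
Lemma~\ref{lem:restart}(i), applied at $j'$, gives the second claim.
\end{proof}

\section{Conclusion}
We determined how far the best-iterate rate of \cite{mg} extends to the last iterate, for $\theta\in[0,n]$, constant step-sizes up to the recommended one, and $k\ge\max\{n,1/\eta\}$.
The component residual loses a square root.
The total residual keeps the order $1/k$ for fixed $n$ and $\eta$, but for $k\ge2n^2$ it loses a factor of order $n$ at the recommended SAGA step-size.
In that regime, no admissible parameters give an order smaller than $\sqrt n/k$.
Removing the bias therefore does not make cocoercive operators behave like gradients.

Our bounds on the total residual match when $\eta$ is bounded away from zero, and whenever the term $1/(\eta k)$ dominates the upper bound.
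Otherwise they differ by at most a factor of order $\log^2(1/\eta)$, and we do not know whether a logarithm is necessary.
We have not proved upper bounds for $1/(2c)<\eta<1/c$.
Our examples use a dimension that grows with $k$, so the worst case in a fixed dimension remains open, as does the effect of varying step-sizes.

\begin{thebibliography}{99}

\bibitem{attia}
A.~Attia, M.~Schliserman, U.~Sherman, and T.~Koren.
Fast last-iterate convergence of SGD in the smooth interpolation regime.
arXiv:2507.11274, 2025.

\bibitem{bc}
M.~Bravo and R.~Cominetti.
Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds.
arXiv:2208.04193, 2022.

\bibitem{cad}
X.~Cai, A.~Alacaoglu, and J.~Diakonikolas.
Variance reduced Halpern iteration for finite-sum monotone inclusions.
arXiv:2310.02987, 2023.

\bibitem{ccp}
D.~Cortild, C.~Cartis, and J.~Peypouquet.
Stochastic Krasnoselskii--Mann iterations: Convergence without uniformly bounded variance.
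arXiv:2604.22581, 2026.

\bibitem{davis}
D.~Davis.
Variance reduction for root-finding problems.
\emph{Mathematical Programming}, 197, 2023.

\bibitem{saga}
A.~Defazio, F.~Bach, and S.~Lacoste-Julien.
SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives.
In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{df}
P.~Diaconis and D.~Freedman.
Iterated random functions.
\emph{SIAM Review}, 41(1):45--76, 1999.

\bibitem{golowich}
N.~Golowich, S.~Pattathil, C.~Daskalakis, and A.~Ozdaglar.
Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems.
In \emph{Conference on Learning Theory}, 2020.

\bibitem{harvey}
N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa.
Tight analyses for non-smooth stochastic gradient descent.
In \emph{Conference on Learning Theory}, 2019.

\bibitem{mg}
M.~Morin and P.~Giselsson.
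Cocoercivity, smoothness and bias in variance-reduced stochastic gradient methods.
\emph{Numerical Algorithms}, 91, 2022. arXiv:1903.09009.

\bibitem{nesterov}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}.
Kluwer, 2004.

\bibitem{ppr}
J.~Paeng, J.~Park, and E.~K. Ryu.
Coordinate-update algorithms can efficiently detect infeasible optimization problems.
arXiv:2305.12211, 2023.

\bibitem{sag}
M.~Schmidt, N.~Le~Roux, and F.~Bach.
Minimizing finite sums with the stochastic average gradient.
\emph{Mathematical Programming}, 162:83--112, 2017.

\bibitem{sz}
O.~Shamir and T.~Zhang.
Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes.
In \emph{International Conference on Machine Learning}, 2013.

\bibitem{tcs}
R.~Tamizholi, S.~Chandak, and R.~Singh.
Optimal last-iterate bounds for nonexpansive stochastic approximation.
arXiv:2611.13846, 2026.

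\end{thebibliography}

\end{document}
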